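\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{A Sharp Dimension Threshold for Wilks' Theorem in Weakly Coupled Pairwise Log-Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ independent copies of a vector of categorical variables and the log-linear model with pairwise interactions along an arbitrary graph, which for binary variables is the Ising model. Let $r$ be the number of parameters and $\Delta-1$ the maximum degree. We assume a fixed alphabet, marginal probabilities bounded away from zero, and a spectral high-temperature condition on the true couplings. We then bound, for every $n$, the distance between the law of the log-likelihood ratio and the $\chi^2$ law. For a simple null hypothesis, Wilks' theorem holds when $\Delta\sqrt r/n\to0$, in place of the classical condition $r^{3/2}/n\to0$. This allows $r=o(n)$ on complete graphs and $r=o(n^2)$ on graphs of bounded degree. After a deterministic shift, $\Delta r=o(n^2)$ suffices. For uniform binary data on disjoint unions of equal cliques, we compute the leading term of the shift and show that the condition $\Delta\sqrt r/n\to0$ cannot be weakened. In that setting, rescaling the statistic by its mean restores the $\chi^2$ approximation whenever $\Delta=o(n)$.
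\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) according to $P_{\theta^0}$, a member of a family $\{P_\theta:\theta\in\varTheta\}$ with $r$ free parameters, and let $L_n$ be the log-likelihood. A null hypothesis $\varTheta_0\ni\theta^0$ that imposes $q$ constraints is commonly tested with the log-likelihood ratio (LLR)
\begin{equation}\label{eq:llr}
\Lambda_n\triangleq2\Big[\sup_{\theta\in\varTheta}L_n(\theta)-\sup_{\theta\in\varTheta_0}L_n(\theta)\Big].
\end{equation}
The test of independence based on empirical mutual information is an example. In a fixed regular model, $\Lambda_n$ converges in law to $\chi^2_q$ by Wilks' theorem~\cite{wilks}. We ask how large a discrete model can be, relative to $n$, before this calibration fails.

For an unrestricted probability mass function, Molavipour, Bassi and Skoglund~\cite{mbs} gave an explicit bound on the cumulative distribution function (\emph{cdf}) of $\Lambda_n$. They replace $\Lambda_n$ by a quadratic form in the score and apply a bound of Bentkus~\cite{bentkus} to that form. Their analysis in growing dimension asks for $r^6/n\to0$. Faster rates in $n$ for this model appear in~\cite{uz,gaunt}, and finite-sample bounds for general models in~\cite{ar,sz}.

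Log-linear models of growing dimension go back to Haberman~\cite{haberman}. The benchmark for exponential families is Portnoy's condition $r^{3/2}/n\to0$, proved for a simple null under moment assumptions~\cite{portnoy}. Exact thresholds are known for Gaussian tests, where the LLR has a closed form. For instance, the usual tests on an $m\times m$ covariance matrix obey Wilks' theorem precisely when $m=o(\sqrt n)$~\cite{he}, and they have normal limits for larger $m$~\cite{jy}. In logistic regression, a rescaled $\chi^2$ law appears when $r$ is proportional to $n$~\cite{scc}. Ising models have been tested in high dimension with other statistics~\cite{ddk}. Their LLR involves a partition function evaluated at the maximum likelihood estimate (MLE), and in general neither is explicit. We know of no earlier Wilks theorem for these models on general graphs beyond Portnoy's range.

We show that for weakly coupled pairwise models, one factor $r$ in Portnoy's condition can be replaced by $\Delta$, the maximum degree of the graph plus one. Up to a constant, $\Delta$ is the largest number of parameters that involve a single variable. The new condition is $\Delta\sqrt r/n\to0$, and it allows many more parameters than observations (Table~\ref{tab}). Theorem~\ref{thm:main} gives the finite-sample bound, which also covers nested graphs. Theorem~\ref{thm:clique} treats uniform binary data on unions of cliques. It shows that the condition is sharp, and that a Bartlett rescaling~\cite{bartlett} works there for all $\Delta=o(n)$. In the same setting the MLE does not exist when $n\le\Delta$.

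\begin{table}[t]
\centering
\caption{Sufficient conditions on the number $m$ of variables, for a simple null satisfying Assumptions~\ref{as:marg} and~\ref{as:spec}}
\label{tab}
\begin{tabular}{lccc}
\toprule
Graph & $r^{3/2}=o(n)$ & Theorem~\ref{thm:main} & Theorem~\ref{thm:main}, shifted\\
\midrule
Complete & $m=o(n^{1/3})$ & $m=o(n^{1/2})$ & $m=o(n^{2/3})$\\
Bounded degree & $m=o(n^{2/3})$ & $m=o(n^2)$ & $m=o(n^2)$\\
\bottomrule
\end{tabular}
\end{table}

The estimation error has size $\sqrt{r/n}$ in the Fisher metric and may diverge, so we do not expand around $\theta^0$. We add the observations one at a time and follow the log-partition function along the resulting martingale. Following a tilted measure in this way, and bounding its third moments in Frobenius norm by a Poincar\'e inequality, are ideas taken from Eldan's stochastic localization~\cite{eldan}. The Poincar\'e inequality comes from the decomposition of Bauerschmidt and Bodineau~\cite{bb}; see also~\cite{ekz}. Related moment bounds for polynomials of spins are in~\cite{akps}.

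Section~\ref{sec:prel} defines the model, and Section~\ref{sec:main} states the results. The theorems are proved in Sections~\ref{sec:p1} and~\ref{sec:p2} and discussed in Section~\ref{sec:disc}. The appendices contain the proofs of the lemmas.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|Z\|_p=(\E|Z|^p)^{1/p}$. For a random vector, $\Var Z=\E|Z-\E Z|^2$. The derivative $\nabla^j\psi[\,\cdots]$ is a $j$-linear form, in which a matrix argument fills two slots. The \emph{cdf} of $\chi^2_q$ is $F(q,a)$. For $q\ge2$, the density of $\chi_q^2/\sqrt q$ is bounded by an absolute constant.

The letters $c,C,c_0,c_1,\dots$ and the symbols $O(\cdot)$ and $\asymp$ refer to positive constants that depend only on the numbers $k$ and $\eta$ introduced below.

\subsection{Model Definition}

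An observation is a vector $X=(X(1),\dots,X(m))\in\mathcal X=\{1,\dots,k\}^m$, with $k\ge2$. Code the letters by the vertices of a centered regular simplex in $\R^{k-1}$ with edge length $2$. For $k=2$ these are $\pm1$. Let $\sigma(x)\in\R^{m(k-1)}$ be the concatenation of the $m$ codes. Given a graph $G$ on $\{1,\dots,m\}$, the model is
\begin{equation}
P_\theta(x)\propto\exp\Big(\tfrac12\sigma(x)^TJ\sigma(x)+h^T\sigma(x)\Big),\qquad\theta=(J,h),
\end{equation}
where $J$ is symmetric and its block $J_{jl}$ vanishes unless $jl$ is an edge. These are all the positive distributions that factor over the vertices and edges of $G$. The number of parameters is $r=m(k-1)+|E(G)|(k-1)^2$.

Let $\N_j$ consist of $j$ and its neighbors, and put $\Delta\triangleq\max_j|\N_j|$. Then $\Delta\le r$ and $\sum_j|\N_j|\le2r$. The null hypothesis $\varTheta_0$ is either $\{\theta^0\}$ or the model of a spanning subgraph of $G$, assumed to contain $\theta^0$. We set $q=r-\dim\varTheta_0$. The true parameter $\theta^0=(J^0,h^0)$ satisfies the following for some $\eta\in(0,1)$.

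\begin{assumption}\label{as:marg}
Each variable takes each letter with probability at least $\eta$.
\end{assumption}

\begin{assumption}\label{as:spec}
$\lambda_{\max}(J^0)-\lambda_{\min}(J^0)\le1-\eta$.
\end{assumption}

Assumption~\ref{as:spec} is the high-temperature condition of~\cite{bb,ekz}. It requires no sparsity and holds for independent variables. For $k=2$ it covers the Curie--Weiss model at every temperature above the critical one.

Write $x'\sim x$ if $x$ and $x'$ differ in one coordinate, and define
\[
\Gamma g(x)\triangleq\sum_{x'\sim x}\big(g(x)-g(x')\big)_+^2 .
\]

\begin{lemma}\label{lem:poinc}
Let $P_\theta$ satisfy Assumptions~\ref{as:marg} and~\ref{as:spec}. Under $P_\theta$, every $g:\mathcal X\to\R$ obeys
\begin{equation}\label{eq:poinc}
\Var g\le C\,\E\Gamma g,\qquad\|g-\E g\|_4^2\le C\|\Gamma g\|_2 .
\end{equation}
Let $\bar\sigma=\sigma-\E\sigma$ and $f=\frac12\bar\sigma^TA\bar\sigma+\alpha^T\bar\sigma$, where $A$ is symmetric with zero diagonal blocks. Then
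\begin{equation}\label{eq:equiv}
\Var f\asymp\|f-\E f\|_4^2\asymp\|A\|_F^2+|\alpha|^2 .
\end{equation}
\end{lemma}
\begin{proof}See \ref{app:poinc}.\end{proof}

\subsection{ML Estimation}

Take $\theta=\theta^0$ in Lemma~\ref{lem:poinc}. The functions $f-\E f$ with $A$ supported on $G$ form a subspace of $L^2(P_{\theta^0})$ of dimension $r$. Let $\phi:\mathcal X\to\R^r$ list an orthonormal basis, so that $\E\phi=0$ and $\E\phi\phi^T=I$. The function $u^T\phi$ has coefficients $A(u)$ and $\alpha(u)$ that are linear in $u$, and $\|A(u)\|_F+|\alpha(u)|\asymp|u|$ by~\eqref{eq:equiv}.

Thus $u^T\phi$ is a combination of $r$ bounded centered monomials, whose coefficient vector has norm $O(|u|)$. Each monomial involves at most two variables, and at most $C|\N_j|$ of them involve variable $j$. The Cauchy--Schwarz inequality gives $|\phi(x)|^2\le Cr$ and
\begin{equation}\label{eq:local}
\sum_{x'\sim x}\big(u^T(\phi(x')-\phi(x))\big)^2\le C\Delta|u|^2,\qquad
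\sum_{x'\sim x}|\phi(x')-\phi(x)|^4\le C\Delta r .
\end{equation}

We reparametrize the model as $Q_u=\exp(u^T\phi-\psi(u))P_{\theta^0}$, where $\psi(u)=\log\E\exp(u^T\phi)$. Let $\psi^*(z)=\sup_u\{u^Tz-\psi(u)\}$, and define
\[
z_t\triangleq\frac1n\sum_{i\le t}\phi(X_i),\qquad
\rho(z)\triangleq\psi(z)-\frac{|z|^2}2,\qquad
R(z)\triangleq\psi^*(z)-\frac{|z|^2}2 .
\]
The MLE is $\nabla\psi^*(z_n)$ when it exists. For the simple null,
\begin{equation}\label{eq:dec}
\Lambda_n=2n\psi^*(z_n)=n|z_n|^2+2nR(z_n).
\end{equation}

Write $\sigma-\E\sigma=M\phi$, where $\|M\|\le C$ by~\eqref{eq:equiv}. Let $N(z)\triangleq\max_j|(Mz)_{\N_j}|$, where the subscript selects the blocks indexed by $\N_j$. We call $u$ \emph{regular} if
\[
\|A(u)\|\le\eta/4\quad\text{and}\quad N(\nabla\psi(u))\le\eta/4 .
\]
A regular point may have a large Euclidean norm. The gain over Portnoy's condition comes from the next lemma, in which $\Delta$ appears where a general bound would have $r$.

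\begin{lemma}\label{lem:der}
Let $u$ be regular. Then $cI\preceq\nabla^2\psi(u)\prece CI$, and $\nabla^3\psi(u)$ and $\nabla^4\psi(u)$ are bounded by $C$ on unit vectors. For unit vectors $w,w'$ and symmetric matrices $B,B'$ of unit Frobenius norm,
\begin{align}
|\nabla^3\psi(u)[w,B]|+|\nabla^4\psi(u)[w,w',B]|&\le C\sqrt\Delta,\label{eq:d1}\\
|\nabla^4\psi(u)[B,B']|+|\nabla^5\psi(u)[w,B,B']|&\le C\Delta.\label{eq:d2}
\end{align}
\end{lemma}
\begin{proof}See \ref{app:der}.\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:marg} and~\ref{as:spec} hold, and let $q\ge2$. There is a constant $C=C(k,\eta)$ such that, for every graph and every $n$,
\begin{equation}\label{eq:main}
\sup_a\big|\Pr\{\Lambda_n\le a\}-F(q,a)\big|\le C\frac{\Delta r}{n\sqrt q}+C\Big(\frac{\Delta r}{nq}\Big)^{1/8}.
\end{equation}
Moreover, there is a nonrandom $b_n$, depending on the hypotheses and on $\theta^0$, such that $|b_n|\le C\Delta r/n$ and
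\begin{equation}\label{eq:shift}
\sup_a\big|\Pr\{\Lambda_n-b_n\le a\}-F(q,a)\big|\le C\frac{\Delta r}{n^2}+C\Big(\frac{\Delta r}{nq}\Big)^{1/8}.
\end{equation}
The MLE exists with probability at least $1-C\Delta r/n^2$.
\end{theorem}
\begin{proof}See Section~\ref{sec:p1}.\end{proof}

\begin{corollary}\label{cor:hd}
Consider a sequence of problems as in Theorem~\ref{thm:main}, with $k$ and $\eta$ fixed and $q/r$ bounded away from zero. The distance in~\eqref{eq:main} tends to zero if $\Delta\sqrt r/n\to0$. The distance in~\eqref{eq:shift} tends to zero if $\Delta r/n^2\to0$.
\end{corollary}
\begin{proof}Either condition implies $\Delta/n\to0$, because $\Delta\le r$.\end{proof}

The corollary applies to the simple null, and hence to likelihood ratio confidence regions. It also applies to the test of mutual independence with unknown marginals, against any graph without isolated vertices. There $q\ge r/3$, and only Assumption~\ref{as:marg} is needed.

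The second theorem describes what happens beyond the threshold.

\begin{theorem}\label{thm:clique}
Let $k=2$, let $G$ be a disjoint union of one or more complete graphs with $\Delta\ge2$ vertices each, and consider the simple null $\theta^0=0$. There are absolute constants $c,C>0$ such that, whenever $\Delta\le cn$,
\begin{equation}\label{eq:mean}
\E\Lambda_n=r+\frac{\Delta r}{3n}\Big(1+O\big(\Delta^{-1/2}+\sqrt{\Delta/n}\big)\Big).
\end{equation}
If $\tilde\Lambda_n$ denotes either $\Lambda_n-\E\Lambda_n+r$ or $r\Lambda_n/\E\Lambda_n$, then
\begin{equation}\label{eq:bart}
\sup_a\big|\Pr\{\tilde\Lambda_n\le a\}-F(r,a)\big|\le C(\Delta/n)^{1/8}.
\end{equation}
The MLE exists with probability at least $1-Cm\exp(-cn)$.
\end{theorem}
\begin{proof}See Section~\ref{sec:p2}.\end{proof}

\begin{corollary}\label{cor:sharp}
In the setting of Theorem~\ref{thm:clique}, let $\Delta/n\to0$ and let $\Delta$ exceed a suitable absolute constant. Then $\sup_a|\Pr\{\Lambda_n\le a\}-F(r,a)|\to0$ if and only if $\Delta\sqrt r/n\to0$. For a single complete graph with $m\to\infty$ and $m^2/n\to\gamma<\infty$, the variable $(\Lambda_n-r)/\sqrt{2r}$ converges in law to a normal variable with mean $\gamma/6$ and variance $1$.
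\end{corollary}
\begin{proof}
By~\eqref{eq:bart}, $\Lambda_n$ is approximately $\chi_r^2$ shifted by $\E\Lambda_n-r$. By~\eqref{eq:mean}, this shift is of order $\Delta\sqrt r/n$ standard deviations. For a single complete graph, the shift is asymptotic to $m^3/(6n)$ and the standard deviation to $m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

We bound the size of the remainder in~\eqref{eq:dec}, then its fluctuations, and finally we treat the quadratic term. Throughout, $\delta\triangleq\sqrt{\Delta r}/n$. Since $\delta\le\Delta r/(n\sqrt q)$, all claims are trivial, with $b_n=0$, unless $\delta$ is below a small constant. We assume that it is. In particular, $\Delta\le n$.

\subsection{Preliminaries}

The first lemma describes the effect of one observation.

\begin{lemma}\label{lem:step}
Let $v=\phi(X)/n$ with $X\sim P_{\theta^0}$. Consider functions on the ball of radius $\max_x|\phi(x)|/n$ around $0$.

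(i) If $\Phi$ is scalar or vector valued, and its derivative $D\Phi$ is $\beta$-Lipschitz in Frobenius norm, then
\[
\sqrt{\Var\Phi(v)}\le\|D\Phi(0)\|_F/n+C\beta\delta/n .
\]

(ii) If $g$ is scalar and $\nabla^2g$ is $\beta$-Lipschitz in Frobenius norm, then
\[
\Big|\E g(v)-g(0)-\frac{\tr\nabla^2g(0)}{2n^2}\Big|\le\frac{C\beta\delta\sqrt r}{n^2}.
\]
\end{lemma}
\begin{proof}See \ref{app:step}.\end{proof}

Define the convex set $\mathcal C\triangleq\{z:\|A(z)\|\le\eta/8,\ N(z)\le\eta/8\}$ and the function
\[
V(z)\triangleq\dist(z,\mathcal C)^2+|\nabla\rho(z)|^2 .
\]

\begin{lemma}\label{lem:tube}
(i) $\Pr\{z_t\notin\mathcal C\text{ for some }t\le n\}\le C\delta^2$.

(ii) There are $c_0,c_1>0$ with the following property. If $V(z)\le c_0$, then all points within distance $c_1$ of $z$ are regular, the supremum defining $\psi^*(z)$ is attained, and
\begin{equation}\label{eq:dual}
0\le R(z)+\rho(z)\le C|\nabla\rho(z)|^2,\quad|\nabla R(z)|\le C|\nabla\rho(z)|,\quad\|\nabla^2R(z)\|\le C .
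\end{equation}
\end{lemma}
\begin{proof}See \ref{app:tube}.\end{proof}

\subsection{Size of the Remainder}

Let $\tau$ be the first $t\le n$ with $V(z_t)>c_0/2$, with $\tau=\infty$ if there is none, and put $y_t=z_{\min(t,\tau)}$. For $t<\tau$, the next step is a fresh copy of $v$. Its length is at most $C\delta\le c_1$, so Lemma~\ref{lem:der} holds on the ball used in Lemma~\ref{lem:step}, translated to $y_t$.

For a function $g$, we call the conditional mean and variance of $g(y_{t+1})-g(y_t)$ its \emph{drift} and \emph{variance}. If $g(0)=0$, Doob's decomposition and maximal inequality give
\begin{equation}\label{eq:doob}
\Big\|\max_{t\le n}|g(y_t)|\Big\|_2\le\sum_{t<n}\|\text{drift}_t\|_2+2\Big(\sum_{t<n}\E\,\text{variance}_t\Big)^{1/2}.
\end{equation}
We apply this to four functions in turn. All vanish at $0$, and the derivatives of $\rho$ of order at least three are those of $\psi$.

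\paragraph{The Hessian}
Take $g=\nabla^2\rho[B]$ with $\|B\|_F=1$. Since $\|I\|_F=\sqrt r$, \eqref{eq:d2} gives $|\tr\nabla^2g|\le C\Delta\sqrt r$ and allows $\beta=C\Delta$ in Lemma~\ref{lem:step}(ii). Hence the drift of $\nabla^2\rho$ has Frobenius norm at most $C\Delta\sqrt r/n^2=C\sqrt\Delta\,\delta/n$. Its increments have Frobenius norm at most $C\sqrt\Delta|v|\le C\delta$ by~\eqref{eq:d1}. Therefore
\begin{equation}\label{eq:H}
\E\|\nabla^2\rho(y_t)\|_F^2\le C(\Delta+n)\delta^2\le Cn\delta^2 .
\end{equation}

\paragraph{The trace of the Hessian}
By the previous step, its drift is at most $C\Delta r/n^2=C\delta^2$ in absolute value. By~\eqref{eq:d1}, the gradient of $\tr\nabla^2\rho$ has norm and Lipschitz constant at most $C\sqrt{\Delta r}=Cn\delta$. Lemma~\ref{lem:step}(i) bounds the variance by $C\delta^2$. Therefore
\begin{equation}\label{eq:tr}
\|\tr\nabla^2\rho(y_t)\|_2\le C(n\delta^2+\sqrt n\,\delta).
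\end{equation}

\paragraph{The gradient}
Take $g=w^T\nabla\rho$ with $|w|=1$. By~\eqref{eq:d1}, $|\tr\nabla^2g|\le C\sqrt{\Delta r}$ and $\beta=C\sqrt\Delta$ is allowed in Lemma~\ref{lem:step}(ii). So the drift of $\nabla\rho$ has norm at most $C\delta/n$. By Lemma~\ref{lem:step}(i) with $\beta=C\sqrt\Delta$, its variance is at most $C(\|\nabla^2\rho(y_t)\|_F^2+\Delta\delta^2)/n^2$. With~\eqref{eq:H}, we obtain
\begin{equation}\label{eq:grad}
\E\max_{t\le n}|\nabla\rho(y_t)|^2\le C\delta^2 .
\end{equation}

\paragraph{The function $\rho$}
By Lemma~\ref{lem:step}(ii) with $\beta=C\sqrt\Delta$, its drift is $\tr\nabla^2\rho(y_t)/(2n^2)+O(\delta^2/n)$. Since $\|\nabla^2\rho\|\le C$, its variance is at most $C(|\nabla\rho(y_t)|^2+\delta^2)/n^2$. With~\eqref{eq:tr} and~\eqref{eq:grad}, we obtain
\begin{equation}\label{eq:rho}
\|\rho(y_n)\|_2\le C(\delta^2+\delta/\sqrt n).
\end{equation}

If $\tau\le n$, then $z_\tau\notin\mathcal C$ or $|\nabla\rho(y_n)|^2>c_0/2$. Hence $\Pr\{\tau\le n\}\le C\delta^2$. Let $\mathcal E\triangleq\{\tau>n,\ |R(z_n)|\le1\}$. The MLE exists on $\mathcal E$, and \eqref{eq:dual}, \eqref{eq:grad} and~\eqref{eq:rho} yield
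\begin{equation}\label{eq:size}
\Pr\{\mathcal E^c\}\le C\delta^2,\qquad\E\big[|R(z_n)|\,;\mathcal E\big]\le C(\delta^2+\delta/\sqrt n).
\end{equation}

\subsection{Fluctuations of the Remainder}

Fix smooth functions $\omega_1,\omega_2$ of compact support. Let $\omega_1=1$ on $[0,c_0/2]$ and $\omega_1=0$ beyond $3c_0/4$, and let $\omega_2(s)=s$ on $[-1,1]$. Put $\tilde R=\omega_1(V)\,\omega_2(R)$ on $\{V<c_0\}$ and $\tilde R=0$ elsewhere.

The squared distance to a convex set has a $2$-Lipschitz gradient. By Lemma~\ref{lem:der} and~\eqref{eq:dual}, the first two derivatives of $|\nabla\rho|^2$ and of $R$ are bounded on $\{V<c_0\}$. Thus $\nabla\tilde R$ is bounded by $C$ and is $C$-Lipschitz on $\R^r$. Also $|\nabla\tilde R|\le C|\nabla\rho|$ on $\{V\le c_0/2\}$, so that
\[
\E|\nabla\tilde R(z_{n-1})|^2\le C\,\E|\nabla\rho(y_{n-1})|^2+C\Pr\{\tau\le n\}\le C\delta^2 .
\]
The Efron--Stein inequality~\cite[Thm.~3.1]{blm} and Lemma~\ref{lem:step}(i) now give
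\[
\Var\tilde R(z_n)\le n\,\E\Var\big(\tilde R(z_n)\mid X_1,\dots,X_{n-1}\big)\le C\delta^2/n .
\]
Since $\tilde R(z_n)=R(z_n)$ on $\mathcal E$, the number $b_n=2n\E\tilde R(z_n)$ satisfies
\begin{equation}\label{eq:fluct}
\E\big[(2nR(z_n)-b_n)^2;\mathcal E\big]\le Cn\delta^2 .
\end{equation}
As $\Pr\{\mathcal E\}\ge1/2$, comparison with~\eqref{eq:size} gives $|b_n|\le C(n\delta^2+\sqrt n\,\delta)$. If $n\delta^2<1$, we replace $b_n$ by $0$, which preserves~\eqref{eq:fluct}. In either case $|b_n|\le Cn\delta^2=C\Delta r/n$.

For a subgraph null, $\Lambda_n$ is the difference of the simple-null statistics of the two graphs. We apply the above to both, subtract the shifts and intersect the events. For either kind of null, we obtain an event $\mathcal E$ with $\Pr\{\mathcal E^c\}\le C\delta^2$ and
\begin{equation}\label{eq:exp}
\E\big[(\Lambda_n-b_n-S_n)^2;\mathcal E\big]\le C\frac{\Delta r}n,\qquad S_n\triangleq n|\Pi z_n|^2 .
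\end{equation}
Here $\Pi$ is the orthogonal projection, of rank $q$, whose kernel is the null model.

\subsection{The Quadratic Term}

\begin{lemma}\label{lem:chi}
If $q\ge2$, then $\sup_a|\Pr\{S_n\le a\}-F(q,a)|\le C(\Delta/n)^{1/8}$.
\end{lemma}
\begin{proof}See \ref{app:chi}.\end{proof}

Let $\lambda=\Delta r/(nq)\ge\Delta/n$, and assume $\lambda\le1$, since otherwise both bounds are trivial. By~\eqref{eq:exp},
\[
\Pr\big\{|\Lambda_n-b_n-S_n|>\lambda^{1/3}\sqrt q\big\}\le C\lambda^{1/3}+C\delta^2 .
\]
Lemma~\ref{lem:chi} and the bound on the density of $\chi^2_q/\sqrt q$ give~\eqref{eq:shift}. Removing the shift costs $C|b_n|/\sqrt q$, and $\delta^2\le\Delta r/(n\sqrt q)$. This gives~\eqref{eq:main} and completes the proof.\qed

\section{Proof of Theorem~\ref{thm:clique}}\label{sec:p2}

Now $\delta$ may be large, and the MLE need not be close to $z_n$. We locate it through concentration and symmetry instead.

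\subsection{Preliminaries}

The statistic is a sum of independent contributions of the cliques, so we first treat one clique. Append a coordinate equal to $1$ to each observation, and multiply the resulting vector by an independent uniform sign. The data become an $n\times d$ array of independent signs $X_i(j)$, where $d=\Delta+1$. The sufficient statistic is unchanged and now reads $\phi(x)=(x_jx_l)_{j<l}$, so $r=\binom d2$.

Identify $u\in\R^r$ with a symmetric $d\times d$ matrix with zero diagonal, so that $\tr u^2=2|u|^2$. Our family is the part $h=0$ of the model on the complete graph with $d$ vertices, and all its spins have mean zero. With $\eta=1/2$, Lemmas~\ref{lem:poinc} and~\ref{lem:der} therefore hold on the convex set $\{\|u\|\le1/8\}$, with $d$ in place of $\Delta$.

Write $\hat u(y)=\nabla\psi^*(y)$, and set $\|\hat u(y)\|=\infty$ if the supremum defining $\psi^*(y)$ is not attained. When it is attained, $I+y$ is the covariance matrix of the spins under $Q_{\hat u(y)}$ and is positive definite. This explains why there is no MLE for $n<d$.

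Put $\kappa=1/16$, and call $y$ \emph{good} if $\|\hat u(y)\|\le\kappa$. By strong convexity, there is $c_2>0$ such that $\|\hat u(y)\|\le1/8$ for all $y$ within distance $c_2$ of a good point. At such $y$, we use $\nabla^2\psi^*(y)=\nabla^2\psi(\hat u(y))^{-1}$ and Lemma~\ref{lem:der}. The derivatives of $\psi^*$ of orders two to four are bounded by $C$ on unit vectors, and
\begin{equation}\label{eq:good}
\begin{gathered}
\|y\|\le C,\qquad|\hat u(y)|\le C|y|,\\
\|\nabla^3\psi^*(y)[w]\|_F\le C\sqrt d\,|w|,\qquad\|\nabla^2R(y)\|_F\le C\sqrt d\,|y| .
\end{gathered}
\end{equation}
The first bound is~\eqref{eq:equiv} for linear functions, and the second is strong convexity. The last follows by integrating~\eqref{eq:d1} from $0$ to $\hat u(y)$.

Write $z=z_n$. Flipping $X_i(j)$ changes $z$ by a vector $v_{ij}$, whose nonzero entries are $-2X_i(j)X_i(l)/n$ at the pairs $jl$. Let $T=\nabla^3\psi(0)[z]$, which is the symmetric $r\times r$ matrix with $w^TTw=\tr(zw^2)$. Its entry at the pairs $jl$ and $jl'$, with $l\ne l'$, is $z_{ll'}$, and its other entries vanish. Since $\sum_{ij}(w^Tv_{ij})^2=\frac4n\tr(w^2(I+z))$, we have
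\begin{equation}\label{eq:v}
|v_{ij}|^2\le\frac{4d}{n^2},\qquad\sum_{ij}v_{ij}=-4z,\qquad\sum_{ij}v_{ij}v_{ij}^T=\frac8n\Big(I+\frac T2\Big).
\end{equation}
Also $\tr T=0$, $\|T\|\le2\|z\|$ and $\|T\|_F^2=2(d-2)|z|^2$.

Finally, flipping a whole column of the array preserves its law. It conjugates $z$ and each $\hat u(sz)$ by a diagonal sign matrix. Hence $z$ and $\hat u(sz)$ have mean zero on any event $\{\|\hat u(sz)\|\le a\}$.

\subsection{Location of the Estimate}

Fix $s\in[0,1]$. Consider functionals $\ell(u)=\pm x^Tux$, with $x$ a unit vector of $\R^d$. Suppose that $sz$ is within $c_2/2$ of a good point. By~\eqref{eq:good} and~\eqref{eq:v}, $s^2\sum v_{ij}v_{ij}^T\preceq(C/n)I$. By Taylor's formula, a flip changes $\ell(\hat u(sz))$ by
\[
s\,w^Tv_{ij}+s^2v_{ij}^TBv_{ij}+O(|v_{ij}|^3),\qquad|w|\le C,\quad\|B\|_F^2\le Cd,
\]
where $w$ and $B$ do not depend on $(i,j)$. Using $(v^TBv)^2\le|v|^2|Bv|^2$, the sum of the squared changes is at most
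\begin{equation}\label{eq:sq}
C\Big(\frac1n+\frac d{n^2}\cdot\frac dn+nd\cdot\frac{d^3}{n^6}\Big)\le\frac Cn .
\end{equation}

Abbreviate $\hat u=\hat u(sz)$ and define
\[
Z_\ell\triangleq\min\big\{\kappa,\ \max\{\ell(\hat u),\,4\|\hat u\|-3\kappa\}\big\},
\]
which is understood to be $\kappa$ when $sz$ is not good. A flip can decrease $Z_\ell$ only if it leads to a good point, and then $sz$ is within $c_2/2$ of that point. The inner maximum is attained by $\ell$ or by $4\ell'-3\kappa$, with $\ell'$ a functional of the same form. The decrease of $Z_\ell$ is at most the decrease of that functional. By~\eqref{eq:sq}, the sum of the squared decreases is at most $C/n$ for every array.

This one-sided condition implies $\Pr\{Z_\ell>\E Z_\ell+a\}\le\exp(-cna^2)$ for $a>0$~\cite[Thm.~6.7]{blm}. If $\|\hat u\|\le\kappa/2$, then $Z_\ell=\ell(\hat u)$. By symmetry, therefore,
\[
\E Z_\ell\le\kappa\,p(s),\qquad p(s)\triangleq\Pr\{\|\hat u(sz)\|>\kappa/2\}.
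\]

Take a $1/4$-net of the unit sphere with at most $9^d$ points. Over the corresponding functionals, $\|u\|\le2\max_\ell\ell(u)$. If all these $Z_\ell$ are at most $\kappa/8$, then $\|\hat u\|\le\kappa/4$. For $d/n$ small enough, we conclude that
\begin{equation}\label{eq:boot}
p(s)\le\tfrac1{16}\quad\Longrightarrow\quad\Pr\{\|\hat u(sz)\|>\kappa/4\}\le\exp(-cn)\le\tfrac1{16}.
\end{equation}
Since $|z|\le\sqrt r$, the inequality $\|\hat u(sz)\|\le\kappa/4$ implies $\|\hat u(s'z)\|\le\kappa/2$ for $|s'-s|\le c/\sqrt r$. Starting from $p(0)=0$, we can thus apply~\eqref{eq:boot} along a grid of $O(\sqrt r)$ values of $s$. It follows that
\[
\mathcal G\triangleq\{\|\hat u(sz)\|\le\kappa/2\text{ for all }s\in[0,1]\}
\]
has probability at least $1-C\exp(-cn)$. A union bound over the cliques proves the claim on existence.

On $\mathcal G$, all the points $sz$ and $s(z+v_{ij})$ are good. Let $U(y)=\nabla R(y)=\hat u(y)-y$ for good $y$, and $U(y)=0$ otherwise. We always have $|U(sz)|\le Cd$ and $|R(z)|\le Cd^2$, the latter because $0\le\psi^*(z)\le d\log2$. So $\mathcal G^c$ contributes only $O(n^{-3})$ to each expectation below.

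\subsection{Variance of the Remainder}

By symmetry, $\E U(z)=0$. We apply the Efron--Stein inequality over the $nd$ signs twice, using~\eqref{eq:good}, \eqref{eq:v}, $\E|z|^2=r/n$ and $\sum|v_{ij}|^4\le Cd^3/n^3$:
\begin{align}
\E|U(z)|^2&\le\frac Cn\E\big[\|\nabla^2R(z)\|_F^2;\mathcal G\big]+\frac{Cd^3}{n^3}\le\frac{Cd^3}{n^2},\nonumber\\
\Var R(z)&\le\frac Cn\E|U(z)|^2+\frac{Cd^3}{n^3}\le\frac{Cd^3}{n^3}.\label{eq:var}
\end{align}

\subsection{Mean of the Remainder}

On $\mathcal G$ we have $R(z)=\int_0^1z^TU(sz)\,ds$. The flip $(i,j)$ preserves the law of the array and reverses $v_{ij}$. Thus~\eqref{eq:v} and Taylor's formula give
\begin{align}
\E\,z^TU(sz)&=\frac18\sum_{ij}\E\,v_{ij}^T\big(U(sz+sv_{ij})-U(sz)\big)\nonumber\\
&=\frac sn\,\E\Big[\tr\big((\Sigma^{-1}-I)(I+T/2)\big);\mathcal G\Big]+O\Big(\frac{d^{5/2}}{n^2}\Big),\label{eq:stein}
\end{align}
where $\Sigma=\nabla^2\psi(\hat u(sz))$.

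Under $Q_{\hat u(sz)}$ the mean of $\phi$ is $sz$. Since $x_j^2=1$, we have $\Sigma=I+sT+W$. Here $W+s^2zz^T$ contains the four-spin correlations at disjoint pairs and is zero elsewhere, and $zz^T$ is the outer product in $\R^r$. In particular, $\tr W=-s^2|z|^2$.

To bound $W$, let $g$ be a homogeneous multilinear polynomial of degree four whose coefficient vector has unit norm. Let $\|u\|\le1/8$. Odd functions have mean zero under $Q_u$, so two applications of~\eqref{eq:poinc} give
\[
\Var_ug\le C\sum_j\Var_u(\partial_jg)\le C\sum_{j,l}\E_u(\partial_j\partial_lg)^2\le C(1+|u|^2).
\]
The last step holds because $\partial_j\partial_lg=w_{jl}^T\phi$ with $\sum|w_{jl}|^2=12$, and $|\nabla\psi(u)|\le C|u|$. Consequently
\[
|\E_ug|=\Big|\int_0^1\Cov_{tu}(g,u^T\phi)\,dt\Big|\le C|u|(1+|u|).
\]
Put $\zeta=\|z\|+d^{-1/2}$, which is bounded on $\mathcal G$. Maximizing over $g$ and using $|z|\le\sqrt d\,\|z\|$, we get $\|W\|_F\le C|z|(1+|z|)\le C\zeta\sqrt d\,|z|$.

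Let $H=\Sigma-I=sT+W$. Then $\|H\|\le C$, $\|H\|_F\le C\sqrt d\,|z|$, and
\[
\|H^2\|_F\le\|H\|_F\|T\|+\|H\|\,\|W\|_F\le C\zeta\sqrt d\,|z| .
\]
From $\Sigma^{-1}-I=-H+H^2\Sigma^{-1}=-H+H^2-H^3\Sigma^{-1}$, we obtain on $\mathcal G$
\begin{align*}
\tr\big((\Sigma^{-1}-I)(I+T/2)\big)&=-\tr H+\|H\|_F^2-\tfrac12\tr(HT)+O(\zeta d|z|^2)\\
&=(s^2-s/2)\|T\|_F^2+O(\zeta d|z|^2).
\end{align*}
We have $\E\|T\|_F^2=d(d-1)(d-2)/n$ and $\E|z|^4\le C(r/n)^2$. Also $\E\|z\|^2\le Cd/n$, by the standard bound for a subgaussian sample covariance~\cite[Thm.~4.6.1]{vershynin}. We insert these into~\eqref{eq:stein} and use $\int_0^1s(s^2-s/2)\,ds=1/12$:
\begin{equation}\label{eq:one}
2n\,\E R(z)=\frac{d^3}{6n}\Big(1+O\big(d^{-1/2}+\sqrt{d/n}\big)\Big).
\end{equation}

Now return to the whole graph. Since $\E S_n=r$, summing~\eqref{eq:one} over the cliques proves~\eqref{eq:mean}. Summing~\eqref{eq:var} gives $\Var(\Lambda_n-S_n)\le C\Delta r/n$. Moreover, $\Var S_n\le2r$ because $|\phi|$ is constant, and so $\Var\Lambda_n\le Cr$.

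The two versions of $\tilde\Lambda_n$ differ by $(1-r/\E\Lambda_n)(\Lambda_n-\E\Lambda_n)$, whose $L^2$ norm is $O(\sqrt r\,\Delta/n)$. Both therefore satisfy $\E(\tilde\Lambda_n-S_n)^2\le C\Delta r/n$. Chebyshev's inequality and Lemma~\ref{lem:chi} give~\eqref{eq:bart}, as at the end of Section~\ref{sec:p1}.\qed

\section{Discussion and Final Remarks}\label{sec:disc}

\subsection{Quadratic Approximation}

A direct bound on the cubic Taylor remainder has order $\sqrt{r^3/n}$, as in~\cite{sz}. The expansion~\eqref{eq:exp} separates the remainder into a shift of order at most $\Delta r/n$ and a fluctuation of order at most $\sqrt{\Delta r/n}$. On unions of cliques it is the shift that destroys Wilks' approximation. The coefficient in~\eqref{eq:mean} agrees, to leading order in $\Delta$, with Lawley's formula for a fixed model~\cite{lawley}. Theorem~\ref{thm:clique} shows that it remains the leading term for $1\ll\Delta\ll n$.

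\subsection{$\chi^2$ Approximation}

We have not optimized the exponent $1/8$, and for a fixed model it is worse than the rate $n^{-1/2}$ of~\cite{mbs}. The loss arises in passing to distribution functions. If $g$ and its first three derivatives are bounded by one, then~\eqref{eq:exp} and~\eqref{eq:lind} give
\[
\big|\E g(\Lambda_n/\sqrt q)-\E g(\chi^2_q/\sqrt q)\big|\le C\frac{\Delta r}{n\sqrt q}+C\sqrt{\frac{\Delta r}{nq}} .
\]
The constants do not depend on the graph, but we have not computed them numerically.

\subsection{Conclusion}

Under Assumptions~\ref{as:marg} and~\ref{as:spec}, and with $q$ comparable to $r$, the likelihood ratio test is correctly calibrated once $n$ is much larger than $\Delta\sqrt r$. Unions of cliques show that this is sharp as a condition for all graphs, although particular graphs may need fewer samples. We do not claim sharpness when $q$ is much smaller than $r$. Strong couplings and interactions of higher order are not covered. It also remains open whether the range $\Delta=o(n)$ of Theorem~\ref{thm:clique} extends to other graphs and to nonuniform null distributions.

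\appendix

\section{Proof of Lemma~\ref{lem:poinc}}\label{app:poinc}

We use the decomposition of~\cite{bb}. Since $|\sigma|$ is constant, we may replace $J$ by $K=J+(\eta/2-\lambda_{\min}(J))I$, whose spectrum lies in $[\eta/2,1-\eta/2]$. Let $Y=K\sigma(X)+K^{1/2}\xi$, with $\xi$ an independent standard Gaussian vector. The joint density of $(X,Y)$ is proportional to $\exp((h+y)^T\sigma(x)-\frac12y^TK^{-1}y)$. So, given $Y=y$, the variable $X$ has a product law $P^y$.

The simplex has diameter $2$, which gives $\Cov^y\sigma\preceq I$. The negative log-density of $Y$ thus has Hessian $K^{-1}-\Cov^y\sigma\succeq(\eta/2)I$. By the Brascamp--Lieb inequality~\cite{bl},
\begin{equation}\label{eq:BL}
\Var\Phi(Y)\le(2/\eta)\,\E|\nabla\Phi(Y)|^2 .
\end{equation}
For $\Phi(y)=\E^yg$, we have $|\nabla\Phi|^2=|\Cov^y(g,\sigma)|^2\le\Var^yg$. Hence
\begin{equation}\label{eq:two}
\E\Var^Yg\le\Var g\le(1+2/\eta)\,\E\Var^Yg .
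\end{equation}
Apply the Efron--Stein inequality under $P^y$ and average over $Y$. This gives
\[
\Var g\le C\sum_x\sum_{x'\sim x}\pi(x,x')\big(g(x)-g(x')\big)_+^2,
\]
with symmetric weights $0\le\pi(x,x')\le P_\theta(x)$. The first part of~\eqref{eq:poinc} follows.

Now let $\E g=0$, and apply the last display to $g^2$. By symmetry of the weights, we may orient each pair so that $g(x)\ge g(x')$. Since $(g(x)+g(x'))^2\le8g(x)^2+2(g(x)-g(x'))^2$, we get
\[
\Var(g^2)\le C\,\E[g^2\,\Gamma g]+C\,\E(\Gamma g)^2 .
\]
Thus $\|g\|_4^4\le C\|g\|_4^2\|\Gamma g\|_2+C\|\Gamma g\|_2^2$, which gives the second part of~\eqref{eq:poinc}.

For linear functions, $\Gamma(\alpha^T\sigma)\le C|\alpha|^2$, and so $\|\alpha^T\bar\sigma\|_4\le C|\alpha|$. The function $f$ is affine in each block of $\sigma$, so $\Gamma f\le C|A\bar\sigma+\alpha|^2$. Minkowski's inequality over the rows of $A$ gives $\|\Gamma f\|_2\le C(\|A\|_F^2+|\alpha|^2)$. This proves the upper bounds in~\eqref{eq:equiv}.

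For the lower bound, fix a variable $j$ and a letter $i$. The function $\log P^y(X(j)=i)$ is $2$-Lipschitz in $y$, so its variance is bounded by~\eqref{eq:BL}. By Assumption~\ref{as:marg}, it is at least $\log(\eta/2)$ with probability at least $\eta/2$. Its mean is therefore at least $-C$. For $p_j=\min_iP^Y(X(j)=i)$, we get $\E\log p_j\ge-C$, and Jensen's inequality gives $\E p_j\ge c$ and $\E p_jp_l\ge c$.

Under $P^Y$, the $j$-th block of $\sigma$ has covariance at least $cp_jI$. The orthogonal decomposition under a product law yields
\[
\Var^Yf\ge c\sum_{j<l}p_jp_l\|A_{jl}\|_F^2,\qquad\Var^Y(\alpha^T\sigma)\ge c\sum_jp_j|\alpha_j|^2 .
\]
By~\eqref{eq:two}, $\|A\|_F^2\le C\Var f$. The upper bound for the quadratic part of $f$ then gives $|\alpha|^2\le C\Var(\alpha^T\sigma)\le C\Var f+C\|A\|_F^2\le C\Var f$.\qed

\section{Proof of Lemma~\ref{lem:der}}\label{app:der}

The law $Q_u$ has couplings $J^0+A(u)$, and under it the mean of $\sigma$ is displaced by $\mu=M\nabla\psi(u)$. A marginal probability of variable $j$ changes by at most $|\mu_j|$. So $Q_u$ satisfies both assumptions with $\eta/2$ in place of $\eta$. All moments in this proof refer to $Q_u$.

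Centering $\sigma$ at its new mean changes the linear coefficient of $w^T\phi$ to $\alpha(w)+A(w)\mu$. Since $A(w)$ is supported on $G$, we have $|A(w)\mu|\le\|A(w)\|_FN(\nabla\psi(u))$. With $\bar\phi=\phi-\nabla\psi(u)$ and $f_w=w^T\bar\phi$, \eqref{eq:equiv} gives
\begin{equation}\label{eq:lin}
\|f_w\|_2\asymp\|f_w\|_4\asymp|w| .
\end{equation}
The derivatives of $\psi$ are the cumulants of $\phi$, so the claims on unit vectors follow.

Put $\Sigma=\nabla^2\psi(u)$ and $g_B=\bar\phi^TB\bar\phi-\tr(B\Sigma)$. If $B\succeq0$, convexity gives $g_B(x)-g_B(x')\le2(B\bar\phi(x))^T(\phi(x)-\phi(x'))$. By~\eqref{eq:local}, $\Gamma g_B\le C\Delta|B\bar\phi|^2$. Then~\eqref{eq:poinc}, \eqref{eq:lin} and Minkowski's inequality yield
\begin{equation}\label{eq:quad}
\|g_B\|_4\le C\sqrt\Delta\,\|B\|_F .
\end{equation}
Splitting $B$ into positive and negative parts extends this to all symmetric $B$. Finally, the formulas for cumulants in terms of central moments read
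\begin{align*}
\nabla^3\psi[w,B]&=\E f_wg_B,\\
\nabla^4\psi[w,w',B]&=\E f_wf_{w'}g_B-2w^T\Sigma B\Sigma w',\\
\nabla^4\psi[B,B']&=\E g_Bg_{B'}-2\tr(B\Sigma B'\Sigma),\\
\nabla^5\psi[w,B,B']&=\E f_wg_Bg_{B'}-4\nabla^3\psi[w,B\Sigma B']\\
&\quad-2\nabla^3\psi[B\Sigma w,B']-2\nabla^3\psi[B'\Sigma w,B].
\end{align*}
H\"older's inequality with~\eqref{eq:lin} and~\eqref{eq:quad} proves~\eqref{eq:d1} and~\eqref{eq:d2}.\qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

(i) The linear part of $\Phi$ has variance $\|D\Phi(0)\|_F^2/n^2$. After subtracting it, we have $\|D\Phi\|_F\le C\beta\sqrt r/n$ on the ball. For $x'\sim x$, put $v=\phi(x)/n$ and $v'=\phi(x')/n$. Then
\[
|\Phi(v')-\Phi(v)|\le|D\Phi(v)(v'-v)|+\beta|v'-v|^2 .
\]
By~\eqref{eq:local}, the sum of the squares over $x'$ is at most $C\beta^2\Delta r/n^4=C\beta^2\delta^2/n^2$. Apply~\eqref{eq:poinc} to each coordinate of $\Phi$.

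(ii) The Taylor polynomial of $g$ of order two has mean $g(0)+\tr\nabla^2g(0)/(2n^2)$. Subtract it from $g$. Since $\E v=0$ and $\E|v|^2=r/n^2$,
\[
|\E g(v)|\le\int_0^1|\E\,v^T\nabla g(sv)|\,ds\le\frac{\sqrt r}n\sup_{0\le s\le1}\sqrt{\Var\nabla g(sv)} .
\]
By part (i), the supremum is at most $C\beta\delta/n$.\qed

\section{Proof of Lemma~\ref{lem:tube}}\label{app:tube}

(i) Let $A_i=A(\phi(X_i))$. These matrices are i.i.d. and centered. Each entry has the form $w^T\phi$ with $|w|\le C$, so its fourth moment is bounded. There are at most $2r$ nonzero entries, and at most $k\Delta$ in each row. Hence $\E\tr A_1^2\le Cr$ and $\E\tr A_1^4\le Cr\Delta^2$.

For a fixed vector $x$, a coordinate of $A_1x$ in block $j$ has the form $w^T\phi$ with $|w|\le C|x_{\N_j}|$. Therefore $\|\E A_1^2\|\le C\Delta$. Expanding the fourth power and using $\tr(A_1A_2A_1A_2)\le\tr(A_1^2A_2^2)$, we get
\[
\E\|A(z_n)\|^4\le\E\tr A(z_n)^4\le\frac{\E\tr A_1^4}{n^3}+\frac{3\tr\big((\E A_1^2)^2\big)}{n^2}\le C\delta^2 .
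\]
Each coordinate of $Mz_n$ is an average of bounded centered i.i.d. variables. So $\E N(z_n)^4\le C\sum_j|\N_j|^2/n^2\le C\delta^2$. Both $\|A(z_t)\|^4$ and $N(z_t)^4$ are submartingales, and Doob's inequality proves the claim.

(ii) The seminorms $\|A(\cdot)\|$ and $N$ are at most $C|\cdot|$, and $\nabla\psi(z)=z+\nabla\rho(z)$. For small $c_0$, both $\|A(z)\|$ and $N(\nabla\psi(z))$ are thus at most $3\eta/16$. Along a ray from $z$, they change at a bounded rate for as long as the point stays regular, by Lemma~\ref{lem:der}. This gives a regular ball whose radius $c_1$ does not depend on $c_0$.

The concave function $u\mapsto u^Tz-\psi(u)$ is strongly concave on this ball. At $u=z$ it has value $|z|^2/2-\rho(z)$ and gradient $-\nabla\rho(z)$. For $c_0$ small enough, its maximizer lies inside the ball, within $C|\nabla\rho(z)|$ of $z$, and the maximum exceeds that value by at most $C|\nabla\rho(z)|^2$. The maximizer is $z+\nabla R(z)$, and $\nabla^2\psi^*(z)$ is the inverse of $\nabla^2\psi$ there. This proves~\eqref{eq:dual}.\qed

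\section{Proof of Lemma~\ref{lem:chi}}\label{app:chi}

We use Lindeberg's replacement method; see~\cite{fk} for related bounds on centered balls. We may assume $\Delta\le n$. View $\xi=\Pi\phi(X)$ as a centered vector in $\R^q$ with identity covariance. By~\eqref{eq:lin} and~\eqref{eq:quad},
\[
\|w^T\xi\|_4\le C|w|,\qquad\big\||\xi|^2-q\big\|_4\le C\sqrt{\Delta q}.
\]
A standard Gaussian vector satisfies the same bounds.

Replace the $n$ copies of $\xi$ by Gaussian vectors one at a time. Let $W$ be $n^{-1/2}$ times the sum of the other $n-1$ vectors, and put $\omega=1+|W|/\sqrt q$. Then $\E\omega^4\le C$. For either choice of the remaining vector $\xi$,
\[
\frac{|W+\xi/\sqrt n|^2}{\sqrt q}=\frac{|W|^2+q/n}{\sqrt q}+Z,\qquad Z=\frac{2W^T\xi}{\sqrt{nq}}+\frac{|\xi|^2-q}{n\sqrt q}.
\]
Given $W$, the variable $Z$ has mean zero and third absolute moment $O(\omega^3n^{-3/2})$. Its second moment is $4|W|^2/(nq)+O(\omega\sqrt\Delta\,n^{-3/2})$. Taylor's formula, summed over the $n$ replacements, gives
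\begin{equation}\label{eq:lind}
\big|\E g(S_n/\sqrt q)-\E g(\chi_q^2/\sqrt q)\big|\le C\sqrt{\Delta/n}\,\big(\|g''\|_\infty+\|g'''\|_\infty\big).
\end{equation}
Approximate the indicator of a half-line from both sides by smooth functions with transition width $s\le1$. The total error is at most $Cs+Cs^{-3}\sqrt{\Delta/n}$. Take $s=(\Delta/n)^{1/8}$.\qed

\end{document}
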